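\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{define}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\eps}{\varepsilon}
\biboptions{authoryear}

\begin{document}
\begin{frontmatter}

\title{Global thermochemical stabilization of isothermally stable tubular reactors\\ by finitely many temperature loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies when temperature measurements and heat exchange suffice to bring a tubular reactor from an arbitrary thermochemical state to a nonequilibrium stationary profile. The model is a one-dimensional irreversible port-Hamiltonian reactor containing an ideal mixture, with any number of species and reactions and with coupled heat and mass transport, subject to mild growth conditions. Global weak solutions are constructed for all initial states of finite availability. The profile is called isothermally stable if the composition dynamics at frozen temperature are globally attractive and linearly exponentially stable. Every such profile is shown to be globally exponentially stabilized by sufficiently many thermocouples, each driving saturated valves of sufficient capacity. The estimate is input-to-state with respect to flow and feed disturbances. The thresholds do not depend on the initial state, but they are not explicit. When the isothermal problem has unique solutions, isothermal stability is also necessary for an estimate uniform in the feedback strength. The condition holds for every profile of the binary reactor of Zhou (2026). For that reactor, exponential convergence follows without a coercivity assumption, for arbitrary thermochemical data and small mechanical data. Under Fickian dispersion, the condition also holds for first-order networks and for single non-autocatalytic reactions.
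\end{abstract}

\end{frontmatter}

%===========================================================
\section{Introduction}
\label{sec:introduction}
%===========================================================

An exothermic tubular reactor can have several stationary profiles and sustained oscillations \citep{jensenRay1982}. In practice its temperature is measured at a few points, and the main manipulated quantity is the heat exchanged with a jacket. A basic control question is whether this suffices to reach a chosen profile from every initial state. For stirred tanks, \citet{viel1997} gave a positive answer when the isothermal dynamics are globally asymptotically stable, which is a minimum-phase condition in the sense of \citet{byrnesIsidori1991}. For distributed processes, \citet{alonsoYdstie2001} proposed combining thermodynamic availability with high-gain feedback, and the irreversible port-Hamiltonian framework supplies models with the required energy and entropy structure \citep{ramirez2022}.

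The starting point here is \citet{zhou2026control}, which treats the binary reactor of \citet{zhou2026model}. That work identifies the availability with the relative Hamiltonian, derives its exact balance about a nonuniform profile, and shows that a monotone jacket feedback contributes a term of favorable sign. Its nonlinear estimate is local. It assumes a bulk--boundary coercivity inequality and the existence of a regular solution that stays near the profile.

Other results for tubular reactors concern semilinear models. They include minimum-phase and passivity-based designs \citep{orlovDochain2002,franco2020}, global regulation of the temperature to a prescribed ball \citep{beniich2015,beniich2019}, and decay estimates for a scalar reactor equation \citep{yevgenieva2026}. Feedback from finitely many nodal values or averages was developed by \citet{azouaniTiti2014}; in the nonisothermal problem of \citet{azmi2024}, both equations are actuated. For thermodynamically consistent systems with cross-diffusion, exponential convergence of large weak solutions is known toward thermodynamic equilibrium; see, for example, \citet{hopf2022}. These results do not give global convergence to a nonequilibrium profile for a fully coupled reactor with thermal actuation only.

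There are two main difficulties. First, far from equilibrium the second law does not make the availability monotone \citep{maesNetocny2015}. Thermal damping does not act on the indefinite terms that involve only the composition. Second, heat and mass transport are coupled at the highest order. The energy and entropy estimates then give no pointwise bound on the temperature, and they do not directly make the axial energy flux integrable.

The first contribution is a global existence theorem for the closed loop, for every initial state of finite availability (Theorem~\ref{thm:existence}). It covers ideal mixtures with any number of species, under the growth conditions of Assumption~\ref{ass:laws}. Following \citet{feireislNovotny2012} and \citet{chaudhuriFeireisl2022}, the local energy equation is replaced by an entropy inequality and a total-energy inequality.

The second and main contribution reduces global thermal stabilization to the isothermal reactor. If the profile is isothermally stable, every sufficiently strong thermal feedback makes all weak solutions converge exponentially, with an input-to-state bound for flow and feed disturbances (Theorem~\ref{thm:global}). Finitely many thermocouples and saturated valves provide such a feedback. No assumption is made on the open loop. A converse holds whenever the isothermal problem has unique solutions (Theorem~\ref{thm:converse}). The proof uses the availability to obtain an absorbing set and compactness, both uniformly in the gain, and shows that it halves over a fixed time interval even if it grows in between.

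Isothermal stability is then verified for several classes of reactors. It holds for every profile of the reactor of \citet{zhou2026control}, which removes the coercivity assumption and the thermochemical smallness of that work (Corollary~\ref{cor:full}). Two restrictions remain. The required feedback strength is obtained by compactness and is not explicit. When the momentum equation is included, the mechanical data, on which the jacket has no influence, must be small.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:weak} constructs weak solutions. Section~\ref{sec:balance} establishes the relative-energy estimates. Section~\ref{sec:control} contains the feedback laws and the stability theorems, and Section~\ref{sec:verification} verifies isothermal stability.

%===========================================================
\section{Irreversible Port-Hamiltonian Reactor}
\label{sec:model}
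%===========================================================

All variables are dimensionless. Integrals without limits are over $z\in(0,L)$, and $\|\cdot\|$ is the norm of $L^2(0,L)$.

\subsection{Reactor model and thermodynamic structure}

Consider species $0,\dots,n$. The composition $\alpha=(\alpha_1,\dots,\alpha_n)$ belongs to the closed simplex $\mathbb S$ on which all $\alpha_i$ and $\alpha_0:=1-\sum_{i\ge1}\alpha_i$ are nonnegative. The specific energy and entropy of the ideal mixture are
\[
 u=\sum_{i=0}^n\alpha_i(u_i+c_iT),\qquad
 s=\sum_{i=0}^n\alpha_i(s_i+c_i\ln T-R_i\ln\alpha_i),\qquad c_i,R_i>0 .
\]
A state $(T,\alpha)\in\mathbb X:=(0,\infty)\times\mathbb S$ is identified with $y=(u,\alpha)$. In the interior of $\mathbb X$, the Gibbs relation $du=T\,ds+A\cdot d\alpha$ holds with
\[
 A_i=\mu_i-\mu_0,\qquad
 \mu_i=u_i+c_iT-T(s_i+c_i\ln T-R_i\ln\alpha_i-R_i).
\]
The entropy variables are $e:=-\nabla_ys=(-1/T,\,A/T)$. The map $y\mapsto e$ is a diffeomorphism from the interior onto $(-\infty,0)\times\mathbb R^n$. The tangent gap of the entropy is
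\begin{equation}
\begin{aligned}
 E(y\mid\tilde y)&:=s(\tilde y)-s(y)-e(\tilde y)\cdot(y-\tilde y)\\
 &=\sum_{i=0}^n\alpha_ic_i\Big[\frac T{\tilde T}-1-\ln\frac T{\tilde T}\Big]
 +\sum_{i=0}^nR_i\Big[\alpha_i\ln\frac{\alpha_i}{\tilde\alpha_i}-\alpha_i+\tilde\alpha_i\Big].
\end{aligned}
\label{eq:gap}
\end{equation}
The last expression extends $E$ to a lower semicontinuous map $\mathbb X\times\mathbb X\to[0,\infty]$.

Let $\rho$ be the density, $m=\rho v$ the mass flux, $J$ the diffusion flux, $q$ the heat flux, $r\in\mathbb R^n$ the net production by reaction, and $q_j$ the heat input. The balances are
\begin{equation}
 \partial_t\rho+\partial_zm=0,\qquad
 \partial_t(\rho y)+\partial_z(my+\Phi)=(q_j,r),\qquad
 \Phi:=(q+A\cdot J,\;J)=-\mathbb L(\rho,y)\,\partial_ze .
 \label{eq:model}
\end{equation}
In the interior, $\mathbb L$ and $r(\rho,y)$ are smooth and $\mathbb L$ is positive definite. The conductive entropy flux and the entropy production are
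\[
 g:=\frac qT=-e\cdot\Phi,\qquad \sigma:=\sigma_t+\sigma_r,\qquad
 \sigma_t:=-\Phi\cdot\partial_ze,\qquad \sigma_r:=-\frac{A\cdot r}T ,
\]
and the kinetics are required to satisfy $\sigma_r\ge0$.

\subsection{Constitutive laws}
\label{subsec:laws}

Set $X:=\partial_z(\ln T,\sqrt{\alpha_0},\dots,\sqrt{\alpha_n})$ and $\Lambda:=1+|\ln T|$.

\begin{assumption}[Growth of the constitutive laws]
\label{ass:laws}
There are matrices $G$ and $B$, continuous in $(\rho,y)\in(0,\infty)\times\mathbb X$, such that $(J,g)=GX$ and $\sigma_t=|BX|^2$. The function $r$ extends continuously to the same set. For some $a_0\ge0$ and every $\eps>0$,
\begin{equation}
 |G|+|B|\le C\Lambda^{a_0},\qquad
 |\partial_z\ln T|+\Lambda^{-a_0}|X|\le C|BX|,\qquad
 |r|\le\eps\sigma_r+C_\eps
 \label{eq:growth}
\end{equation}
along all smooth interior-valued fields, locally uniformly in $\rho$.
\end{assumption}

Assumption~\ref{ass:laws} is in force throughout. A field $y(z)\in\mathbb X$ is called \emph{regular} if $\ln T$ and all $\sqrt{\alpha_i}$ belong to $H^1(0,L)$. For such a field, $J$, $g$, and $\sigma_t$ are defined through $G$ and $B$. On the boundary of $\mathbb S$, $\sigma_r$ is defined as the lower limit of its interior values. The bounds \eqref{eq:growth} persist by continuity.

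The transport laws of \citet{zhou2026control} have $n=1$, $R_0=R_1=R_s$, and constants $k_q,D>0$ with
\begin{equation}
 q=-k_q\partial_zT,\qquad J=-\frac{D\rho\alpha_0\alpha_1}{R_sT}\partial_zA .
 \label{eq:zhou}
\end{equation}
To check \eqref{eq:growth}, put
\[
 Y=\sqrt{\alpha_0\alpha_1}\,(\partial_TA)\,\partial_z\ln T
 +2R_s\big(\sqrt{\alpha_0}\,\partial_z\sqrt{\alpha_1}-\sqrt{\alpha_1}\,\partial_z\sqrt{\alpha_0}\big).
\]
Then $J=-(D\rho/R_s)\sqrt{\alpha_0\alpha_1}\,Y$, $g=-k_q\partial_z\ln T$, and $\sigma_t=k_q|\partial_z\ln T|^2+(D\rho/R_s)Y^2$. The coefficient $\sqrt{\alpha_0\alpha_1}\,\partial_TA$ is continuous on $\mathbb X$ and is $O(\Lambda)$. The last bracket in $Y$ has square $\sum_i|\partial_z\sqrt{\alpha_i}|^2$. The transport bounds therefore hold with $a_0=1$.

They also hold, for every $n$, for the Fick--Fourier laws
\begin{equation}
 J_i=-D\rho\,\partial_z\alpha_i,\qquad
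 q+A\cdot J=-k_q\partial_zT+\sum_{i=0}^n(u_i+c_iT)J_i ,
 \label{eq:fick}
\end{equation}
for which $\sigma_t=k_q|\partial_z\ln T|^2+4D\rho\sum_iR_i|\partial_z\sqrt{\alpha_i}|^2$.

By \emph{mass-action kinetics} we mean
\[
 r_i=\sum_l\frac{\nu_{il}}{R_i}(f_l^+-f_l^-),\qquad
 f_l^\pm=\rho k_l^\pm(T)\prod_{i=0}^n\alpha_i^{\nu_{il}^\pm},\qquad
 \ln\frac{f_l^+}{f_l^-}=-\sum_{i=0}^n\frac{\nu_{il}\mu_i}{R_iT}.
\]
Here the $\nu_{il}^\pm$ are nonnegative integers, $\nu_{il}=\nu_{il}^--\nu_{il}^+$, and $\sum_{i=0}^n\nu_{il}/R_i=0$. The rate constants are smooth and positive, and for each $l$ one of them is bounded, as with an Arrhenius law. In this case $\sigma_r=\sum_l(f_l^+-f_l^-)\ln(f_l^+/f_l^-)$. If $f_l^+\le C$, say, then either $f_l^-\le C\exp(1/\eps)$ or the logarithm has modulus at least $1/\eps$. This proves the last bound in \eqref{eq:growth}. The reaction law of \citet{zhou2026control} is the special case
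\begin{equation}
 r=-\rho\big[k^+(T)\alpha-k^-(T)(1-\alpha)\big].
 \label{eq:zhou_reaction}
\end{equation}

\subsection{Boundary conditions, heat input, and stationary profile}

The total fluxes at the inlet are those of a feed stream, and the outlet is purely convective:
\begin{equation}
 (my+\Phi)(0,t)=m(0,t)\,y_\inn(t),\qquad \Phi(L,t)=0 .
 \label{eq:bc}
\end{equation}
With a barotropic pressure, $(\rho,m)$ evolves independently of $y$. It is therefore treated as an input until Corollary~\ref{cor:full}. Fix $M_0>1$. \emph{Operating data} consist of a solution $(\rho,m)$ of the continuity equation with Lipschitz constant at most $M_0$ and a continuous feed $y_\inn(t)\in\mathbb X$, such that $\rho,m,T_\inn\in[1/M_0,M_0]$.

The heat input is that of a fixed jacket plus a feedback term,
\[
 q_j=\kappa\,(T_{j,d}(z)-T)+q_c[T],\qquad \kappa>0,
\]
with $T_{j,d}$ smooth and positive. The feedback is \emph{admissible} if it is continuous from $C([0,L];(0,\infty))$ to $L^\infty(0,L)$ and, for some $C_c$ and $0<T_c<T_h$,
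\begin{equation}
 |q_c[T]|\le C_c(1+T),\qquad
 q_c[T]\ge0\ \text{ where }T\le T_c,\qquad
 q_c[T]\le0\ \text{ where }T\ge T_h .
 \label{eq:admissible}
\end{equation}

A \emph{profile} is a smooth stationary solution $y_d$ of \eqref{eq:model} and \eqref{eq:bc} on $[0,L]$, with values in the interior of $\mathbb X$, for $q_c=0$ and constant operating data $(\rho_d,m_d,y_{\inn,d})$. It need not be unique or stable. The symbol $\delta$ denotes the deviation of a quantity from its value along the profile. Disturbances are measured by
\[
 b(t):=\|\delta\rho(t)\|_\infty^2+\|\delta m(t)\|_\infty^2+|\delta y_\inn(t)|^2 .
\]

%===========================================================
\section{Global Weak Solutions}
\label{sec:weak}
%===========================================================

\subsection{Weak formulation and entropy-production bounds}

For a regular field, let
\[
 W:=1+\int\Big(\sigma+T+\frac1T\Big).
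\]
An \emph{initial state} is a measurable field $y^0$ with values in $\mathbb X$ and $T^0+|\ln T^0|\in L^1(0,L)$.

\begin{define}[Weak solution]
\label{def:weak}
A weak solution is a field $y(z,t)$, regular for almost every $t$, with the following properties. The functions $W$, $T(L,\cdot)$, and $E(y_\inn\mid y(0,\cdot))$ are locally integrable on $[0,\infty)$, and $\int(T+|\ln T|)$ is locally essentially bounded. For every $\chi\in C^1[0,L]$, with $\chi\ge0$ in \eqref{eq:w_entropy},
\begin{align}
 \frac d{dt}\int\rho\alpha\chi
 &=\int\big[(m\alpha+J)\chi'+r\chi\big]+(m\alpha_\inn\chi)(0)-(m\alpha\chi)(L),
 \label{eq:w_species}\\
 \frac d{dt}\int\rho s\chi
 &\ge\int\Big[(ms+g)\chi'+\Big(\sigma+\frac{q_j}T\Big)\chi\Big]
 +\big(m[s_\inn+E(y_\inn\mid y)]\chi\big)(0)-(ms\chi)(L),
 \label{eq:w_entropy}\\
 \frac d{dt}\int\rho u&\le\int q_j+m(0)u_\inn-(mu)(L).
 \label{eq:w_energy}
\end{align}
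These relations hold in $\mathcal D'(\mathbb R)$ after the integrals on the left are extended to $t<0$ by their initial values, and the right-hand sides by zero.
\end{define}

Classical solutions satisfy these relations with equality, since \eqref{eq:bc} gives $ms+g=m[s_\inn+E(y_\inn\mid y)]$ at $z=0$. Conversely, for a smooth interior-valued weak solution, \eqref{eq:w_entropy} gives a sign to the defects of the energy equation and of its two boundary conditions. Inequality \eqref{eq:w_energy} then forces all three to vanish.

\begin{lemma}[Bounds and weak closure]
\label{lem:closure}
Every regular field satisfies
\begin{equation}
\begin{gathered}
 \|T\|_\infty\le CW\int T,\qquad \|\Lambda\|_\infty\le C(1+\ln W),\\
 \|X\|+\|J\|+\|g\|+\|\partial_zs\|\le CW^{2/3},\qquad \|r\|_{L^1}\le CW .
\end{gathered}
\label{eq:Wbounds}
\end{equation}
Suppose that $\int_0^\tau W_k\,dt\le C$, that $\rho^k\to\rho$ uniformly, and that $y^k\to y\in\mathbb X$ almost everywhere in $(0,L)\times(0,\tau)$. Then $y$ is regular for almost every $t$, $(J^k,g^k)\rightharpoonup(J,g)$ and $r^k\to r$ in $L^1$, and $\iint\phi\sigma\le\liminf\iint\phi\sigma^k$ for every bounded $\phi\ge0$.
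\end{lemma}

\begin{proof}
By \eqref{eq:growth} and the Cauchy--Schwarz inequality,
\[
 \max\sqrt T\le\min\sqrt T+\frac12\int\sqrt T\,|\partial_z\ln T|\le C\Big(W\int T\Big)^{1/2}.
\]
The same holds for $1/T$, and the first two bounds follow. Each of $|X|$, $|J|$, $|g|$, and $|\partial_zs|$ is at most a fixed power of $\Lambda$ times $C\sqrt{\sigma_t}$, which gives the third bound. The fourth is contained in \eqref{eq:growth}.

Along the sequence, $X^k\rightharpoonup X$ in $L^{3/2}(0,\tau;L^2)$. The matrices $G^k$ and $B^k$ converge almost everywhere and are bounded in every $L^p$ with $p<\infty$, so they converge in $L^3$. Hence $G^kX^k\rightharpoonup GX$ and $B^kX^k\rightharpoonup BX$ in $L^1$. The latter sequence is bounded in $L^2$, so $\sigma_t$ is lower semicontinuous. Fatou's lemma applies to $\sigma_r$. Finally, \eqref{eq:growth} makes $r^k$ uniformly integrable.
\end{proof}

We use the following compactness criterion. A family bounded in $L^1(0,\tau;H^1)$, whose time derivatives are bounded in $L^1(0,\tau;(H^2)')$, is relatively compact in $L^1(0,\tau;C[0,L])$ \citep[Corollary~4]{simon1987}. The same holds for functions that are piecewise constant on uniform time grids, with difference quotients in place of derivatives \citep[Theorem~1]{dreherJungel2012}.

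\subsection{Existence for arbitrary initial states}

\begin{theorem}[Global existence]
\label{thm:existence}
Under Assumption~\ref{ass:laws}, a weak solution exists on $[0,\infty)$ for every admissible feedback, all operating data, and every initial state.
\end{theorem}

\begin{proof}
The construction is an implicit scheme in entropy variables, as in \citet{jungel2015} and \citet{helmerJungel2021}. Only the species equations are regularized. In this proof, constants may depend on the feedback and the initial state.

\emph{Scheme.} For $0<h<1$, let $\rho^k$ and $y_\inn^k$ be the values at time $kh$, and let $m^k$ be the mean of $m$ over $((k-1)h,kh)$. Then $\rho^k-\rho^{k-1}+h\partial_zm^k=0$. Write $\xi=A/T$. Given $y^{k-1}$, we seek an interior-valued $y=y^k\in H^1$ such that
\begin{equation}
\begin{aligned}
 &\int\frac{\rho^ky-\rho^{k-1}y^{k-1}}h\cdot\zeta-\int(m^ky+\Phi)\cdot\zeta'-\int(q_j,r)\cdot\zeta\\
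 &\qquad+(m^ky\cdot\zeta)(L)-(m^ky_\inn^k\cdot\zeta)(0)
 +\int\big(h^2\xi_z\cdot\hat\zeta'+h\,\xi\cdot\hat\zeta\big)=0
\end{aligned}
\label{eq:scheme}
\end{equation}
for all $\zeta=(\zeta_0,\hat\zeta)\in H^1(0,L;\mathbb R^{1+n})$. The time, convective, and boundary terms add up to
\[
 \int\Big[\rho^{k-1}\frac{y-y^{k-1}}h+m^ky_z\Big]\cdot\zeta+\big(m^k(y-y_\inn^k)\cdot\zeta\big)(0).
\]
Take $\zeta=\chi e$, and use $e\cdot y_z=-s_z$ and $e\cdot(y-\tilde y)=s(\tilde y)-s(y)+E(\tilde y\mid y)$. This gives the time-discrete form of \eqref{eq:w_entropy} as an equality, with the additional right-hand side
\begin{equation}
 \int\pi\chi+h^2\int\xi\cdot\xi_z\,\chi',\qquad
 \pi:=\frac{\rho^{k-1}}hE(y^{k-1}\mid y)+h^2|\xi_z|^2+h|\xi|^2\ge0 .
 \label{eq:defect}
\end{equation}
Let $e_*=(-1,0)$. We have $u-s\ge c(T+|\ln T|)-C$, and \eqref{eq:admissible} gives $q_j(1-1/T)\le C-c(T+1/T)$. The choice $\zeta=e-e_*$ therefore yields
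\begin{equation}
 \frac1h\int\big[\rho^k(u-s)^k-\rho^{k-1}(u-s)^{k-1}\big]
 +\int\pi+c\big[W+T(L)+E(y_\inn^k\mid y(0))\big]\le C .
 \label{eq:discrete}
\end{equation}

\emph{Solvability of one step.} Write \eqref{eq:scheme} as $\mathfrak a(e;e,\zeta)+\mathfrak f(e;\zeta)=0$, where
\[
 \mathfrak a(\bar e;e,\zeta)=\int\big(\mathbb L(\bar e)e_z\cdot\zeta'+h^2\xi_z\cdot\hat\zeta'\big).
\]
Let $\theta\in[0,1]$, and let $\bar e$ be continuous on $[0,L]$ with negative first component. By the Lax--Milgram theorem, the problem
\[
 \mathfrak a(\bar e;e,\zeta)+\int(e-e_*)\cdot\zeta
 =\theta\Big[\int(\bar e-e_*)\cdot\zeta-\mathfrak f(\bar e;\zeta)\Big]
\]
has a unique solution $e\in H^1$. On the closure of each open set $U_K=\{\bar e:\|(\ln\bar T,\bar\xi)\|_\infty<K\}$, the map $(\theta,\bar e)\mapsto e$ is continuous and compact into $C[0,L]$. For $\theta=0$ it equals $e_*$. A fixed point with $\theta>0$ satisfies
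\[
 \int\sigma_t+h^2\|\xi_z\|^2+(1-\theta)\|e-e_*\|^2+\theta\,\mathfrak f(e;e-e_*)=0 .
\]
The computation above gives $\mathfrak f(e;e-e_*)\ge c_h\int(|\ln T|+|\xi|^2)-C_h$. Hence $\ln T$ and $\xi$ are bounded in $H^1$ independently of $\theta$. For large $K$ there is no fixed point on $\partial U_K$, and the Leray--Schauder degree gives a solution for $\theta=1$.

\emph{Passage to the limit.} Fix $\tau>0$ and consider the piecewise constant interpolants. By \eqref{eq:discrete}, $\int(T+|\ln T|)$ is bounded in $L^\infty(0,\tau)$, while $W$, $\int\pi$, $T(L)$, and $E(y_\inn\mid y(0))$ are bounded in $L^1(0,\tau)$. By \eqref{eq:Wbounds} and the discrete species and entropy equalities, the compactness criterion applies to $\rho\alpha$ and $\rho s$. Along a subsequence, $\alpha$ and $s$ therefore converge uniformly in $z$ for almost every $t$. The same is true of $\ln T$, which is a continuous function of $(s,\alpha)$, and hence of $q_c[T]$.

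By \eqref{eq:Wbounds}, $T$ is bounded in $L^2((0,L)\times(0,\tau))$, so $u$ and $q_j$ converge in $L^1$. The terms $h^2\xi_z$ and $h\xi$ tend to zero in $L^2$, and $h^2|\xi\cdot\xi_z|\le\sqrt h\,\pi$ tends to zero in $L^1$. Lemma~\ref{lem:closure} treats $J$, $g$, $r$, and $\sigma$. The quantities $q_j/T$, $E(y_\inn\mid y(0))$, and $u(L)$ are bounded below, and Fatou's lemma gives the required inequalities for them. After discarding $\int\pi\chi\ge0$ in \eqref{eq:defect}, we obtain \eqref{eq:w_species}--\eqref{eq:w_energy}. A diagonal argument in $\tau$ completes the proof.
\end{proof}

Uniqueness is not asserted. The estimates below hold for every weak solution.

%===========================================================
\section{Relative-Energy Balance Along Weak Solutions}
\label{sec:balance}
%===========================================================

From now on, $c$ and $C$ depend only on the reactor, the profile, and $M_0$, unless indicated otherwise. In particular, they do not depend on the feedback or on the solution.

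\subsection{Relative-energy inequality}

As in \citet{zhou2026control}, the thermochemical availability is
\[
 \A:=\int\rho\psi,\qquad \psi:=T_dE(y\mid y_d)=\delta u-T_d\,\delta s-A_d\cdot\delta\alpha .
\]
Set $\omega:=\ln(T/T_d)$ and $\vartheta:=(\omega,\delta\alpha)$. Since $\alpha_d$ stays in the interior of $\mathbb S$, \eqref{eq:gap} gives
\begin{equation}
 c\A\le\|\delta\alpha\|^2+\int(\exp\omega-1-\omega)\le C\A,\qquad \A\le CW .
 \label{eq:equivalence}
\end{equation}
Thus the initial states of Section~\ref{sec:weak} are exactly those of finite availability.

\begin{proposition}[Relative-energy inequality]
\label{prop:relative}
Along every weak solution, $\A$ has a left-continuous representative, with $\A(0)$ equal to the initial availability, such that
\begin{equation}
 \boxed{\A(t_2)\le\A(t_1)+\int_{t_1}^{t_2}\Big(P+\int\frac{\delta T}Tq_c[T]\Big)dt,\qquad 0\le t_1\le t_2,}
 \label{eq:relative}
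\end{equation}
where
\begin{equation}
\begin{aligned}
 P:={}&\int\kappa\frac{\delta T}T(T_{j,d}-T)
 -\int\big[T_d\sigma+A_d\cdot r+T_d'g+A_d'\cdot J+m(T_d'\,\delta s+A_d'\cdot\delta\alpha)\big]\\
 &+\big(mT_d[E(y_\inn\mid y_d)-E(y_\inn\mid y)]\big)(0)-(m\psi)(L).
\end{aligned}
\label{eq:P}
\end{equation}
\end{proposition}

\begin{proof}
Let $f_d=u_d-T_ds_d-A_d\cdot\alpha_d$. Then $\psi=u-T_ds-A_d\cdot\alpha-f_d$, and the Gibbs relation gives $f_d'=-T_d's_d-A_d'\cdot\alpha_d$. From \eqref{eq:w_energy}, subtract \eqref{eq:w_entropy} tested with $T_d$, \eqref{eq:w_species} tested with $A_d$, and the continuity equation tested with $f_d$. The result is $\dot\A\le P+\int\delta T\,q_c/T$ in $\mathcal D'(\mathbb R)$, with the convention of Definition~\ref{def:weak}. The right-hand side is locally integrable. Hence $\A$ minus a primitive of it agrees almost everywhere with a nonincreasing left-continuous function.
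\end{proof}

This representative is used below, and differential inequalities for $\A$ are understood in integrated form.

\subsection{Estimates near and far from the profile}

Fix $\varrho\in(0,1]$ so small that the states with $|\vartheta|\le\varrho$ form a compact subset of the interior of $\mathbb X$. A regular field is called \emph{near} if $\|\vartheta\|_\infty\le\varrho$, and \emph{far} otherwise. Define
\[
 \D:=\begin{cases}\|\vartheta\|_{H^1}^2&\text{for near fields},\\ W&\text{for far fields}.\end{cases}
\]
In both cases $W\le C(1+\D)$ and $\|\omega_z\|^2\le C\min\{\D,W\}$.

\begin{proposition}[Two global bounds]
\label{prop:bounds}
Every regular field with $W<\infty$ satisfies
\begin{equation}
 \boxed{P\le C-cW,\qquad P\le C(\A+b)-c\D .}
 \label{eq:two_bounds}
\end{equation}
\end{proposition}

\begin{proof}
The first integrand in \eqref{eq:P} is at most $C-c(T+1/T)$. By \eqref{eq:growth}, each of $|r|$, $|g|$, $|J|$, and $|\delta s|$ is at most $\eps(\sigma+T+1/T)+C_\eps$. The inlet term is bounded above, and the outlet term is nonpositive. This proves the first bound, which we write as $P\le C_1-c_1W$.

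Consider a far field. If $W\ge2C_1/c_1$, then $P\le-c_1W/2$. Otherwise \eqref{eq:Wbounds} bounds $\|\vartheta\|_{H^1}$, and \eqref{eq:equivalence} then gives $\|\vartheta\|^2\le C\A$. It follows that
\[
 \varrho^2<\|\vartheta\|_\infty^2\le C\|\vartheta\|\,\|\vartheta\|_{H^1}\le C\sqrt\A ,
\]
so $C_1\le C\A$. The second bound holds in either case.

Consider a near field, and let $Z=(Z_0,\hat Z):=T_d\,\delta e$, so that $Z_0=\delta T/T$. Since $T_de_d=(-1,A_d)$,
\[
 \Phi\cdot Z_z=-T_d\sigma_t-T_d'g-A_d'\cdot J,\qquad
 r\cdot\hat Z=-T_d\sigma_r-A_d\cdot r .
\]
Testing the stationary equations with $Z$ gives
\[
 \int\big[\Phi_d\cdot Z_z+(q_{j,d},r_d)\cdot Z\big]
 =\int m_dy_d'\cdot Z-\big(m_d(y_{\inn,d}-y_d)\cdot Z\big)(0).
\]
We also have $E(y_\inn\mid y_d)-E(y_\inn\mid y)=\delta e\cdot(y_\inn-y_d)-E(y_d\mid y)$. Substitution into \eqref{eq:P} yields
\begin{equation}
\begin{aligned}
 P={}&\int\Big[\delta\Phi\cdot Z_z+\delta r\cdot\hat Z-\kappa\frac{(\delta T)^2}T\Big]
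 +\int\big[m_dy_d'\cdot Z-m(T_d'\,\delta s+A_d'\cdot\delta\alpha)\big]\\
 &+\big([m(y_\inn-y_d)-m_d(y_{\inn,d}-y_d)]\cdot Z-mT_dE(y_d\mid y)\big)(0)-(m\psi)(L).
\end{aligned}
\label{eq:Pnear}
\end{equation}
On near fields, all constitutive functions are smooth with uniform bounds, and $\mathbb L$ is uniformly positive definite. As $\delta\Phi=-\mathbb L\,\delta e_z+O(|\vartheta|+\sqrt b)$, the first integral is at most $-c\|\delta e_z\|^2+C(\|\vartheta\|^2+b)$. Symmetry of the Hessian of $s$ gives
\[
 y_d'\cdot Z=T_de_d'\cdot\delta y+O(|\vartheta|^2)
 =T_d'\,\delta s+A_d'\cdot\delta\alpha+O(|\vartheta|^2).
\]
The second integral in \eqref{eq:Pnear} is therefore at most $C(\|\vartheta\|^2+b)$. The boundary terms are at most $C\sqrt b\,\|\vartheta\|_{H^1}$. Finally, $\|\vartheta\|_{H^1}\le C(\|\delta e_z\|+\|\vartheta\|)$ and $\|\vartheta\|^2\le C\A$, so Young's inequality proves the second bound.
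\end{proof}

A weak solution of small availability may still contain narrow hot spots. The second bound shows that such fields are strongly dissipative and occupy only a short time. This makes it possible to linearize without a pointwise bound on the solution.

%===========================================================
\section{Saturated Thermal Feedback and Global Stability}
\label{sec:control}
%===========================================================

\subsection{Feedback from finitely many thermocouples}

\begin{define}[Feedback strength]
An admissible feedback has strength $N>0$ if, whenever $\ln T\in H^1(0,L)$,
\begin{equation}
 \int\frac{\delta T}Tq_c[T]\le-N\Theta+\frac1N\|\omega_z\|^2,
 \qquad\Theta:=\int\min\{\omega^2,1\}.
 \label{eq:strength}
\end{equation}
\end{define}

A feedback of strength $N$ also has every smaller strength. To construct one, divide $[0,L]$ into zones $I_l$ of length at most $\ell$, and place one thermocouple at any point $z_l\in I_l$. Fix reservoir temperatures $0<T_c<\min T_d$ and $T_h>\max T_d$. With $\theta_l=T(z_l)-T_d(z_l)$ and $\theta_l^\pm=\max\{\pm\theta_l,0\}$, set
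\begin{equation}
 \boxed{q_c[T]=K\min\{\theta_l^+,1\}\,(T_c-T)+K\min\{\theta_l^-,1\}\,(T_h-T)\qquad\text{on }I_l .}
 \label{eq:valves}
\end{equation}
Each reading opens a cooling or a heating valve in its own zone. The manipulated heat-transfer coefficients remain in $[0,K]$, and both reservoirs have fixed positive temperatures.

\begin{proposition}[Strength of the valve feedback]
\label{prop:valves}
There is a constant $C_v$, depending only on $T_d$, $T_c$, and $T_h$, such that \eqref{eq:valves} has strength $N$ whenever $K\ge C_vN$ and $K\ell^2\le1/(C_vN)$.
\end{proposition}

\begin{proof}
Admissibility is immediate. Write $\omega_l=\omega(z_l)$, $\bar\omega=\min\{|\omega|,1\}$, and $\bar\omega_l=\bar\omega(z_l)$. The valve opening $\min\{|\theta_l|,1\}$ is comparable to $\bar\omega_l$. We claim that, on $I_l$,
\begin{equation}
 \frac{\delta T}Tq_c\le-cK\bar\omega^2+CK|\omega-\omega_l|^2 .
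 \label{eq:pointwise}
\end{equation}
If $\omega\omega_l>0$, the left-hand side is at most $-cK\bar\omega\bar\omega_l$, and $2\bar\omega\bar\omega_l\ge\bar\omega^2-|\omega-\omega_l|^2$. If $\omega\omega_l\le0$, then $|\omega|$ and $|\omega_l|$ are at most $|\omega-\omega_l|$. In that case the left-hand side can be positive only for $T_c<T<T_h$, where it is at most $CK|\omega||\omega_l|$. This proves \eqref{eq:pointwise}. Integrate it, using $\int_{I_l}|\omega-\omega_l|^2\le\ell^2\int_{I_l}\omega_z^2$.
\end{proof}

The distributed law $q_c=-\kappa\Delta\tanh(\gamma\,\delta T/\Delta)$ of \citet{zhou2026control} has strength $c\kappa\min\{\gamma,\Delta\}$, because $\tanh x\ge\tanh(1)\min\{x,1\}$ for $x\ge0$ and $|\delta T|/T\ge c\bar\omega$. The results below apply to it for large $\gamma$ and $\Delta$. The required $\Delta$ may, however, exceed $\min T_{j,d}$, in which case the commanded jacket temperature need not stay positive. The law \eqref{eq:valves} has no such limitation.

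By Propositions~\ref{prop:relative} and \ref{prop:bounds}, there is $N_0$ such that every feedback of strength $N\ge N_0$ gives
\begin{equation}
 \dot\A\le C-c\A,\qquad \dot\A+c\D+N\Theta\le C(\A+b).
 \label{eq:closed}
\end{equation}
Consequently, for $t,\tau\ge0$,
\begin{align}
 \A(t+\tau)&\le\exp(-c\tau)\A(t)+C_a,
 \label{eq:absorbing}\\
 \sup_{[t,t+\tau]}\A+\int_t^{t+\tau}(\D+N\Theta)\,dt'&\le C_\tau\Big(\A(t)+\sup_{[t,t+\tau]}b\Big).
 \label{eq:gronwall}
\end{align}
The constants $C_a$ and $C_\tau$ are independent of $N$, so a high gain causes no peaking of the availability.

\subsection{The isothermal reactor as a high-gain limit}

An \emph{isothermal solution} is a field $\alpha$ with values in $\mathbb S$ and $\sqrt{\alpha_i}\in L^2_{\rm loc}([0,\infty);H^1)$ that satisfies \eqref{eq:w_species} with $T=T_d(z)$ and the stationary operating data. The temperature is thus frozen in time, but need not be uniform. Let $J^{\rm lin}$ be the linearization at $\alpha_d$ of the diffusion flux at this frozen temperature. The \emph{linearized isothermal problem} is
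\begin{equation}
 \rho_dw_t+\partial_z\big(m_dw+J^{\rm lin}[w]\big)=(\partial_\alpha r)_d\,w,\qquad
 \big(m_dw+J^{\rm lin}[w]\big)(0)=0,\qquad J^{\rm lin}[w](L)=0 .
 \label{eq:linear}
\end{equation}
Its weak solutions in $L^2_{\rm loc}([0,\infty);H^1)$ are continuous in $L^2$, and each $L^2$ initial value determines exactly one. Indeed, testing with $Hw$, where $H=\partial_\alpha(A/T)_d$ is symmetric positive definite, gives a G\aa rding inequality.

\begin{define}[Isothermal stability]
The profile is isothermally stable if the following two conditions hold.
\begin{enumerate}
\item[(I1)] Every isothermal solution satisfies $\|\alpha(t)-\alpha_d\|\to0$ as $t\to\infty$.
\item[(I2)] There are $C,\lambda_0>0$ such that the solutions of \eqref{eq:linear} satisfy $\|w(t)\|\le C\exp(-\lambda_0t)\|w(0)\|$.
\end{enumerate}
\end{define}

The next lemma identifies the high-gain limit at finite and at vanishing amplitude. The normalization in the second case is borrowed from the blow-up method of partial regularity theory \citep{evans1986}.

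\begin{lemma}[High-gain limits]
\label{lem:limit}
Let $y^k$ be weak solutions for feedbacks of strengths $N_k\to\infty$. Consider them on time intervals translated to $[0,\tau_k]$, where $\tau_k$ is constant or tends to infinity. Suppose that
\[
 \A_k(0)\le\eps_k^2,\qquad 0<\eps_k\to\eps\in[0,\infty),\qquad \sup_{[0,\tau_k]}b_k=o(\eps_k^2).
\]
Then a subsequence of $w^k:=\delta\alpha^k/\eps_k$ converges to some $w$ in $L^2(I;L^2)$ on every bounded subinterval $I$ of the limiting time interval, and
\begin{equation}
 \limsup_{k\to\infty}\frac1{\eps_k^2}\int_I\A_k\,dt\le C\int_I\|w\|^2\,dt
 \label{eq:limit_energy}
\end{equation}
with $C$ independent of $I$. If $\eps>0$, then $\alpha_d+\eps w$ is an isothermal solution on that time interval. If $\eps=0$, then $w$ solves \eqref{eq:linear}. If no translation is made and all $w^k$ have the same initial value, then $w$ has this initial value.
\end{lemma}

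\begin{proof}
By a diagonal argument, it suffices to work on a fixed interval $(0,\tau)$. Let $\mathcal F_k$ be the set of times at which $y^k$ is far. Since $W_k\ge1$, \eqref{eq:gronwall} gives
\begin{equation}
 \sup\A_k+\int_0^\tau(\D_k+N_k\Theta_k)\,dt\le C_\tau\eps_k^2,\qquad
 |\mathcal F_k|\le\int_{\mathcal F_k}W_k\,dt\le C_\tau\eps_k^2 .
 \label{eq:sequence}
\end{equation}
Using the continuity equation and the stationary species balance, we rewrite \eqref{eq:w_species} as
\begin{equation}
 \frac d{dt}\int\rho\,\delta\alpha\,\chi
 =\int\big[(m\,\delta\alpha+\delta J)\chi'+(\delta r-\delta m\,\alpha_d')\chi\big]
 -(m\,\delta\alpha\,\chi)(L)+d_\inn\chi(0).
 \label{eq:difference}
\end{equation}
Here $d_\inn=[m(\alpha_\inn-\alpha_d)-m_d(\alpha_{\inn,d}-\alpha_d)](0)=O(\sqrt b)$. By smoothness on near fields and \eqref{eq:Wbounds} on far fields,
\begin{equation}
 \|\delta\alpha\|_{H^1}+\|\delta J\|+\|\delta r\|_{L^1}\le
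 \begin{cases}C(\sqrt\D+\sqrt b)&\text{for near fields},\\ CW&\text{for far fields}.\end{cases}
 \label{eq:near_far}
\end{equation}
Since $\eps_k$ is bounded, \eqref{eq:sequence}--\eqref{eq:near_far} bound $\rho^kw^k$ in $L^1(0,\tau;H^1)$ and its time derivative in $L^1(0,\tau;(H^1)')$. Also $\rho^k\to\rho_d$ uniformly. A subsequence of $w^k$ therefore converges in $L^1(0,\tau;C[0,L])$. It is bounded in $L^\infty(0,\tau;L^2)$ by \eqref{eq:equivalence}, so it converges in $L^2(0,\tau;L^2)$ as well. After dividing \eqref{eq:difference} by $\eps_k$, we can pass to the limit in every term, including the initial value, once the limits of $\delta J^k/\eps_k$ and $\delta r^k/\eps_k$ are known.

Suppose that $\eps>0$. By \eqref{eq:sequence}, $\int_0^\tau\Theta_k\,dt\to0$, so a subsequence of $T^k$ converges to $T_d$ almost everywhere. Moreover $\int_0^\tau W_k\,dt$ is bounded. Lemma~\ref{lem:closure} identifies the limits of $J^k$ and $r^k$ and shows that the limiting entropy production is integrable. Since $\ln T_d$ is bounded, \eqref{eq:growth} gives $\sqrt{\alpha_i}\in L^2(0,\tau;H^1)$. The limit is thus an isothermal solution. By \eqref{eq:Wbounds}, $T^k$ and $\omega^k$ are bounded in $L^2((0,L)\times(0,\tau))$. Hence $\exp\omega^k-1-\omega^k\to0$ in $L^1$, and \eqref{eq:limit_energy} follows from \eqref{eq:equivalence}.

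Suppose that $\eps=0$. By \eqref{eq:sequence} and \eqref{eq:near_far}, the far times contribute only $O(\eps_k)$ to the $L^1$ norms of $\delta J^k/\eps_k$ and $\delta r^k/\eps_k$. Let $\tilde\vartheta^k$ equal $\vartheta^k/\eps_k$ at near times and zero at far times. This sequence is bounded in $L^2(0,\tau;H^1)$. At near times $\Theta_k=\|\omega^k\|^2$, so its first component tends to zero in $L^2$. Its remaining components tend to $w$ in $L^2$, because $|\mathcal F_k|\to0$. Thus
\[
 \tilde\vartheta^k\rightharpoonup(0,w)\quad\text{in }L^2(0,\tau;H^1).
\]
On near fields, $J=j(z,\rho,\vartheta)+M(z,\rho,\vartheta)\vartheta_z$ with smooth $j$ and $M$. At near times, therefore,
\[
 \frac{\delta J^k}{\eps_k}
 =\partial_\vartheta j(z,\rho_d,0)\,\tilde\vartheta^k+M(z,\rho_d,0)\,\tilde\vartheta^k_z
 +O\Big(\big(\eps_k|\tilde\vartheta^k|+\sqrt{b_k}\big)\big(|\tilde\vartheta^k|+|\tilde\vartheta^k_z|\big)+\frac{\sqrt{b_k}}{\eps_k}\Big).
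\]
The remainder tends to zero in $L^1$, so $\delta J^k/\eps_k\rightharpoonup J^{\rm lin}[w]$. In the same way, $\delta r^k/\eps_k\to(\partial_\alpha r)_dw$ in $L^1$. Hence $w$ solves \eqref{eq:linear}. Finally, $\A_k/\eps_k^2\le C\|\tilde\vartheta^k\|^2$ at near times, and the integral of $\A_k/\eps_k^2$ over $\mathcal F_k$ is at most $C_\tau|\mathcal F_k|\to0$. This proves \eqref{eq:limit_energy}.
\end{proof}

\subsection{Global exponential estimate}

\begin{theorem}[Global stabilization by thermal feedback]
\label{thm:global}
Let Assumption~\ref{ass:laws} hold, and let the profile be isothermally stable. There are $N_*,C,\lambda>0$, depending only on the reactor, the profile, and $M_0$, with the following property. For every feedback of strength at least $N_*$, all operating data, and every initial state, weak solutions exist, and each of them satisfies
\begin{equation}
 \boxed{\A(t)\le C\exp(-\lambda t)\,\A(0)+C\sup_{0\le t'\le t}\exp\big(-\lambda(t-t')\big)\,b(t'),\qquad t\ge0 .}
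 \label{eq:main}
\end{equation}
In particular, \eqref{eq:main} holds for the feedback \eqref{eq:valves} with $K=C_vN_*$ and finitely many zones of length at most $1/K$.
\end{theorem}

\begin{proof}
Existence is Theorem~\ref{thm:existence}, and the last assertion follows from Proposition~\ref{prop:valves}. All strengths below are at least $N_0$.

\emph{Step 1: contraction at small availability.} We claim that there are $\tau\ge2$ and an integer $k_1$ such that, for strength $k_1$,
\begin{equation}
 \A(t)\le\frac1{k_1}\quad\Longrightarrow\quad
 \A(t+\tau)\le\frac12\A(t)+k_1\sup_{[t,t+\tau]}b .
 \label{eq:step1}
\end{equation}
Fix $\tau\ge2$ and suppose that this fails for every large integer $k$ in place of $k_1$. Translate the counterexamples to $[0,\tau]$, and put $\eps_k^2=\A_k(0)\le1/k$ and $\beta_k=\sup b_k$. By \eqref{eq:gronwall},
\[
 \tfrac12\eps_k^2+k\beta_k<\A_k(\tau)\le C_\tau(\eps_k^2+\beta_k).
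\]
Hence $\eps_k>0$ for large $k$, and $\beta_k=o(\eps_k^2)$. Lemma~\ref{lem:limit} gives a solution $w$ of \eqref{eq:linear}. Applying \eqref{eq:gronwall} on $[0,1]$ shows that $\|w(0)\|\le C$, independently of $\tau$. Applying it on $[t',\tau]$ and averaging over $t'\in[\tau-1,\tau]$ gives $\A_k(\tau)\le C(\int_{\tau-1}^\tau\A_k\,dt+\beta_k)$. By \eqref{eq:limit_energy} and (I2),
\[
 \frac12\le\limsup_{k\to\infty}\frac{\A_k(\tau)}{\eps_k^2}
 \le C\int_{\tau-1}^\tau\|w\|^2\,dt\le C\exp(-2\lambda_0\tau),
\]
with $C$ independent of $\tau$. This is false for large $\tau$, which proves the claim.

\emph{Step 2: entry into the region of small availability.} Let $R=4C_a$. We claim that there is an integer $k_2$ such that, for strength $k_2$,
\begin{equation}
 \A(t)\le R,\quad\sup_{[t,t+k_2]}b\le\frac1{k_2}
 \quad\Longrightarrow\quad
 \A(t')\le\frac1{k_1}\ \text{ for some }t'\in[t,t+k_2].
 \label{eq:step2}
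\end{equation}
Otherwise, apply Lemma~\ref{lem:limit} to a sequence of counterexamples, with $\eps_k^2=R$ and $\tau_k=k$. The limit is an isothermal solution on $[0,\infty)$. By \eqref{eq:limit_energy}, it satisfies $C\int_i^{i+1}\|\alpha-\alpha_d\|^2\,dt\ge1/k_1$ for every integer $i\ge0$. This contradicts (I1).

\emph{Step 3: contraction at every amplitude.} Set
\[
 N_*=\max\{N_0,k_1,k_2\},\qquad b_*=\min\Big\{\frac1{k_2},\frac1{2k_1^2}\Big\}.
\]
Choose an integer $i_*$ with $C_\tau2^{-i_*}\le1/2$. Then choose $\tau_*\ge k_2+i_*\tau$ so that $\exp(-c\tau_*)\le1/4$ in \eqref{eq:absorbing}. We show that
\begin{equation}
 \A(t+\tau_*)\le\tfrac12\A(t)+C\beta,\qquad\beta:=\sup_{[t,t+\tau_*]}b .
 \label{eq:halving}
\end{equation}
If $\A(t)\ge R$ or $\beta\ge b_*$, this follows from \eqref{eq:absorbing}. In the remaining case, \eqref{eq:step2} provides $t'\in[t,t+k_2]$ with $\A(t')\le\min\{1/k_1,\A(t)\}$; we take $t'=t$ if $\A(t)\le1/k_1$. Since $k_1\beta\le1/(2k_1)$, the implication \eqref{eq:step1} can be iterated. It gives
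\[
 \A(t'+i\tau)\le2^{-i}\A(t)+2k_1\beta\qquad\text{whenever }t'+i\tau\le t+\tau_* .
\]
The largest such $i$ is at least $i_*$. Applying \eqref{eq:gronwall} on the remaining interval, whose length is less than $\tau$, proves \eqref{eq:halving}.

Iteration of \eqref{eq:halving}, with \eqref{eq:gronwall} at intermediate times, yields \eqref{eq:main} for any $0<\lambda<(\ln2)/\tau_*$.
\end{proof}

The same controller works for all initial temperatures and compositions, including those in which some species are absent. Since $\|\vartheta\|_\infty^2\le C\D$, \eqref{eq:gronwall} also shows that $\int_t^{t+1}\|\vartheta\|_\infty^2\,dt'$ decays exponentially when $b=0$.

\subsection{Necessity of isothermal stability}

\begin{theorem}[Converse]
\label{thm:converse}
Let Assumption~\ref{ass:laws} hold, and let the operating data be stationary. Suppose that, for some sequence of feedbacks with strengths tending to infinity, all weak solutions satisfy $\A(t)\le C\exp(-\lambda t)\A(0)$ with the same $C,\lambda>0$. Then (I2) holds, and every measurable $\alpha^0:(0,L)\to\mathbb S$ is the initial value of an isothermal solution that converges exponentially to $\alpha_d$. If isothermal solutions are determined by their initial values, the conclusion of Theorem~\ref{thm:global} is therefore equivalent to isothermal stability.
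\end{theorem}

\begin{proof}
For $\alpha^0\ne\alpha_d$, Theorem~\ref{thm:existence} gives a solution starting from $(T_d,\alpha^0)$ for each feedback. Apply Lemma~\ref{lem:limit} with $\eps_k^2=\A(0)$. The limit is an isothermal solution with initial value $\alpha^0$, and by \eqref{eq:equivalence} it inherits the exponential bound.

Next, take $w^0\in L^\infty$ and start from $(T_d,\alpha_d+\eps_kw^0)$ with $\eps_k\to0$. Then $\A_k(0)\le C\eps_k^2\|w^0\|^2$, and by scaling we may assume that $C\|w^0\|^2\le1$. The limit in Lemma~\ref{lem:limit} is the solution of \eqref{eq:linear} with initial value $w^0$. It satisfies $\|w(t)\|^2\le C\exp(-\lambda t)\|w^0\|^2$, and density gives (I2).
\end{proof}

The uniqueness hypothesis holds for the Fick--Fourier laws \eqref{eq:fick} with mass-action kinetics, since the isothermal system is then semilinear with a Lipschitz nonlinearity on $\mathbb S$. Theorem~\ref{thm:converse} concerns estimates that are uniform in the strength. It does not exclude stabilization of other profiles by a specially tuned controller.

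%===========================================================
\section{Verification of Isothermal Stability}
\label{sec:verification}
%===========================================================

\subsection{Binary mixtures and the complete reactor}

For two species, the isothermal problem is scalar, and the $L^1$ argument of \citet{kruzhkov1970} applies.

\begin{proposition}[Binary mixtures]
\label{prop:binary}
Let $n=1$, with any transport laws satisfying Assumption~\ref{ass:laws}. Suppose that $\partial_\alpha r(\rho_d,T_d(z),\alpha)\le-\rho_d\lambda_1<0$ for all $z\in[0,L]$ and $\alpha\in(0,1)$. Then the profile is isothermally stable.
\end{proposition}

\begin{proof}
At $T=T_d$, the flux has the form $J=-a(z,\alpha)\alpha_z+j(z,\alpha)$. Both coefficients are smooth for $0<\alpha<1$, and $j$ is bounded by \eqref{eq:growth}. Along a field of constant temperature,
\[
 \sigma_t=a\Big(\frac{R_1}\alpha+\frac{R_0}{1-\alpha}\Big)\alpha_z^2,\qquad
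 |X|^2=\frac{\alpha_z^2}{4\alpha(1-\alpha)} .
\]
Hence \eqref{eq:growth} gives $c\le a\le C$. Where $\alpha\in\{0,1\}$, the composition gradients vanish almost everywhere, and we set $a=1$.

Let $w=\delta\alpha$. The function $\delta j-\delta a\,\alpha_d'$ is bounded, smooth near $\alpha_d$, and zero at $\alpha_d$, so it is $O(|w|)$. The same is true of $\delta r$. Thus $w$ satisfies
\begin{equation}
 \frac d{dt}\int\rho_dw\chi=\int(\beta w-aw_z)\chi'-\int\rho_d\lambda_rw\chi-m_d(w\chi)(L),
 \label{eq:scalar}
\end{equation}
with bounded measurable coefficients $\beta$, $a\ge c$, and $\lambda_r\ge\lambda_1$. The linearized problem \eqref{eq:linear} has the same form.

In both cases $w\in L^2_{\rm loc}(H^1)$ and $w_t\in L^2_{\rm loc}((H^1)')$. We may therefore test with $\Psi'(w)$, where $\Psi(w)=(\eps^2+w^2)^{1/2}$. Since
\[
 \Psi''(w)\,w_z(\beta w-aw_z)\le C\Psi''(w)\,w^2\le C\eps,
\]
letting $\eps\to0$ gives $\|w(t)\|_{L^1}\le\exp(-\lambda_1t)\|w(0)\|_{L^1}$. Now test \eqref{eq:scalar} with $w$ and use $\|w\|^2\le\eps\|w_z\|^2+C_\eps\|w\|_{L^1}^2$. This gives $\frac d{dt}\|w\|^2+\|w\|^2\le C\|w\|_{L^1}^2$, and (I1) and (I2) follow.
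\end{proof}

The complete reactor of \citet{zhou2026control} consists of \eqref{eq:model}, \eqref{eq:zhou}, \eqref{eq:zhou_reaction}, and
\begin{equation}
 \partial_tm+\partial_z\Big(\frac{m^2}\rho+p(\rho)\Big)=0,\qquad
 m(0,t)=m_d,\qquad p(\rho(L,t))=p(\rho_d).
 \label{eq:momentum}
\end{equation}
Here $p=\rho\Pi'-\Pi$ is smooth with $p'>0$. The inlet species fluxes and the total inlet energy flux $F_H^\inn$ are constant. This is \eqref{eq:bc} with constant $\alpha_\inn$ and
\[
 u_\inn(t)=\frac{F_H^\inn}{m_d}-\Pi'(\rho(0,t))-\frac12v(0,t)^2 .
\]
The thermo-kinetic availability of that work is
\[
 \A_{\rm TK}=\A+\int\Big[\frac12\rho(\delta v)^2+\delta\Pi-\Pi'(\rho_d)\,\delta\rho\Big].
\]

\begin{corollary}[The complete binary reactor]
\label{cor:full}
Consider any profile of this reactor with $0<v_d<c_s:=\sqrt{p'(\rho_d)}$ and a feed of positive temperature. There are $N_*,\eps_*,C,\lambda>0$ such that the following holds for every feedback of strength at least $N_*$. Let $y^0$ be any initial state of finite availability. Let $(\rho^0,m^0)$ satisfy the $C^1$ compatibility conditions and $\|(\delta\rho^0,\delta m^0)\|_{C^1}\le\eps_*$. Then a global solution exists, with $(\rho,m)$ of class $C^1$ and $y$ a weak solution, and every such solution satisfies
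\begin{equation}
 \boxed{\A_{\rm TK}(t)\le C\exp(-\lambda t)\Big[\A(0)+\|(\delta\rho^0,\delta m^0)\|_{C^1}^2\Big].}
 \label{eq:full}
\end{equation}
\end{corollary}

\begin{proof}
We use the following result of \citet{greenbergLi1984}; see also \citet[Chapter~5]{li1994}. Consider a diagonal $2\times2$ quasilinear hyperbolic system whose speeds have opposite signs, with the incoming invariant at each end given as a smooth function of the outgoing one. Suppose that the product of the two reflection coefficients at a constant equilibrium has modulus less than one. Then compatible data close to this equilibrium in $C^1$ generate a unique global $C^1$ solution. Its $C^1$ deviation is at most $C\exp(-ct)$ times the initial one.

For the continuity equation and \eqref{eq:momentum}, the speeds are $v_d\pm c_s$. The reflection coefficients are $-(c_s-v_d)/(c_s+v_d)$ and $1$, as computed in \citet{zhou2026control}, so the result applies. For small $\eps_*$ and a suitable fixed $M_0$, it yields operating data with
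\[
 b(t)\le C\exp(-ct)\,\|(\delta\rho^0,\delta m^0)\|_{C^1}^2,\qquad \A_{\rm TK}-\A\le Cb .
\]
By \eqref{eq:zhou_reaction}, $\partial_\alpha r=-\rho(k^++k^-)<0$. Proposition~\ref{prop:binary} and Theorem~\ref{thm:global} now give \eqref{eq:full}.
\end{proof}

No smallness is required of the heat of reaction, the activation energy, or the gradients of the profile. These quantities affect only the constants.

\subsection{Reaction networks with Fickian dispersion}

For a norm $|\cdot|_*$ on $\mathbb R^n$, let $\mu_*(M)=\lim_{K\to\infty}(|M+KI|_*-K)$ be the associated matrix measure. The next criterion combines the contraction method for reaction--diffusion systems \citep{aminzareSontag2013} with convective washout.

\begin{proposition}[Networks]
\label{prop:networks}
Assume the laws \eqref{eq:fick} and mass-action kinetics. The profile is isothermally stable if, for some norm,
\begin{equation}
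 \mu_0:=\sup_{z\in[0,L],\ \alpha\in\mathbb S}\mu_*\Big(\frac{\partial_\alpha r(\rho_d,T_d(z),\alpha)}{\rho_d}\Big)<\frac{v_d^2}{4D}.
 \label{eq:measure}
\end{equation}
This condition holds for every profile of a first-order network, and for every profile of a single reaction in which no species appears on both sides. For an arbitrary network, it holds if $v_d^2/(4D)$ exceeds the Lipschitz constant of $\alpha\mapsto r/\rho_d$ over the range of $T_d$.
\end{proposition}

\begin{proof}
Both $\delta\alpha$ and the solutions of \eqref{eq:linear} satisfy
\[
 w_t=Dw_{zz}-v_dw_z+M(z,t)w,\qquad Dw_z(0)=v_dw(0),\qquad w_z(L)=0 .
\]
Here $M$ is an average of the Jacobians in \eqref{eq:measure}. It stays in a compact set on which $\mu_*\le\mu_0$, because $\mu_*$ is convex. Fix $\mu_1\in(\mu_0,v_d^2/(4D))$. The limit defining $\mu_*$ is monotone, so Dini's theorem gives $K$ with $|M+KI|_*\le K+\mu_1$ on that set.

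Let $S(t)$ be the scalar semigroup for $M=0$. It is positive, so $|S(t)w|_*\le S(t)|w|_*$ pointwise. The substitution $w=\exp(v_dz/(2D))\tilde w$ gives $\tilde w_t=D\tilde w_{zz}-v_d^2\tilde w/(4D)$ with dissipative Robin conditions. Thus $S(t)$ has norm at most $\exp(-v_d^2t/(4D))$ in $L^2$ with weight $\exp(-v_dz/D)$. Apply Duhamel's formula with the semigroup $\exp(-Kt)S(t)$ and the source $(M+KI)w$. Gronwall's inequality then gives decay at the rate $v_d^2/(4D)-\mu_1>0$, which proves (I1) and (I2).

For a first-order network, the rate matrix acting on $(\alpha_0,\dots,\alpha_n)$ has nonnegative off-diagonal entries and zero column sums. The norm $\sum_{i=0}^n|w_i|$, with $w_0=-\sum_{i\ge1}w_i$, gives $\mu_0\le0$.

For a single reaction, $r$ is a fixed vector times $f^+-f^-$. If no species appears on both sides, the derivative of $f^+-f^-$ along this vector is nonpositive. In a basis beginning with the vector, only the first row of the Jacobian is nonzero, and its diagonal entry is nonpositive. In these coordinates, the norm $|w_1|+K_0\sum_{i\ge2}|w_i|$ gives $\mu_0\le C/K_0$. This satisfies \eqref{eq:measure} for large $K_0$.

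The last assertion follows from $\mu_*(M)\le|M|_*$.
\end{proof}

Some condition on the kinetics is needed. For the autocatalytic reaction $\mathrm A+2\mathrm B\rightleftharpoons3\mathrm B$ with a feed of pure $\mathrm A$, the field $\alpha_{\mathrm B}\equiv0$ is an isothermal solution. Condition (I1) then fails for any profile in which $\mathrm B$ is present.

%===========================================================
\section{Conclusion}
\label{sec:conclusion}
%===========================================================

For ideal mixtures satisfying Assumption~\ref{ass:laws}, global thermal stabilization of a tubular reactor has been reduced to the stability of its composition dynamics at frozen temperature. Weak solutions exist for all initial states of finite availability. If the profile is isothermally stable, finitely many thermocouples and saturated valves make all of them converge exponentially, with an input-to-state bound for flow and feed disturbances. When the isothermal problem has unique solutions, the condition is also necessary for an estimate uniform in the feedback strength.

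The condition is automatic for the binary port-Hamiltonian reactor. With Fickian dispersion, it is also automatic for first-order networks and single non-autocatalytic reactions. The analysis does not provide explicit values for the number of zones or the valve capacity, and it does not establish uniqueness of closed-loop weak solutions. Mechanical transients large enough to form shocks are also outside its scope.

\end{document}
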